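# Optimal Restart Schedules for Three Instances Are Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

When the run length distribution of a Las Vegas algorithm is known, a simple formula gives an optimal restart schedule. We show that nothing of the kind is possible when one schedule must serve several problem instances, even if each run length distribution is a finite table of rational probabilities. For two instances, computing the optimal cost is NP-hard. For three, optimal schedules carry out arbitrary computations, and no algorithm can output even the first cutoff of one. For four, it is undecidable whether restarting helps at all. Finally, there is an ensemble of thirteen instances for which no optimal schedule is computable.

## Introduction

A randomized solver that has run for a long time without success is often best stopped and started afresh (Gomes, Selman, & Kautz 1998). A *restart schedule* $S=\langle t_1,t_2,\ldots\rangle$ lists the *cutoffs* at which successive independent runs are abandoned. We write $T(x)$ for the length of an uninterrupted run on instance $x$, and $T_S(x)$ for the time needed to solve $x$ under $S$.

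Streeter, Golovin, & Smith (2007) studied how to choose one schedule for an *ensemble* of instances $x_1,\ldots,x_n$. They gave approximation algorithms under a cap $B$ on the time spent per instance, and left open whether exact optimization is NP-hard. We consider the objective that the cap truncates,
$$c(S)=\sum_{i=1}^n \mathbb E[T_S(x_i)].$$
Each $T(x_i)$ takes values in a finite set $\{1,\ldots,M\}$, and the input lists its probabilities as rational numbers. We say that *restarts help* if $c(S)<\sum_i\mathbb E[T(x_i)]$ for some $S$.

Our main results are that this problem has no algorithmic solution.

- For three instances, no algorithm outputs the first cutoff of an optimal schedule (Theorem 3).
- For four instances, it is undecidable whether restarts help (Theorem 4).
- For one fixed ensemble of thirteen instances, no optimal schedule is computable (Theorem 5).

As a first step we show that two instances make the problem NP-hard, with or without a cap (Theorem 2).

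### Motivations

With one instance, a failed run leaves us where we started, so the best cutoff can be repeated forever. With several, a failed run is evidence about which instance we face, and the best cutoff may change. One might still hope for an index rule, an eventually periodic optimum, or a dynamic program that is practical for small $n$. At the least, one would want a test for whether to restart.

The only memory available to this process is the vector of $n$ failure probabilities. We show that for $n=3$ this vector can store the configuration of a counter machine, and that minimizing expected running time forces the schedule to execute the machine.

## Related Work

The single-instance case was settled by Luby, Sinclair, & Zuckerman (1993).

**Theorem 1** (Luby *et al.*, 1993). *For $n=1$, the schedule $\langle t^*,t^*,\ldots\rangle$ is optimal, where $t^*$ minimizes $\mathbb E[\min\{T(x_1),t\}]/\mathbb P[T(x_1)\le t]$.*

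Later work on a single distribution includes criteria for when restarts help (Lorenz 2017; Flynn & Pilyugin 2022) and refined universal schedules (Scaman 2023). Lorenz (2019) proved hardness results for a single distribution described succinctly by a straight-line program. Our distributions are written out in full.

For several distributions, Ruan, Horvitz, & Kautz (2002) used dynamic programming. Streeter *et al.* (2007) expressed the capped problem as a shortest path problem, and obtained a 4-approximation and a quasi-polynomial approximation scheme. The games below are an uncapped form of their formulation. We know of no earlier undecidability result for restart schedules.

Restarting is a special case of planning under partial observation, where exact optimization is undecidable in general (Madani, Hanks, & Condon 2003). Undecidability is also known for probabilistic automata of fixed dimension (Blondel & Canterini 2003), of linear ambiguity (Daviaud *et al.* 2018), and with commuting matrices (Bell 2019). For Markov decision processes with a fixed hidden model, values can be approximated (Chatterjee *et al.* 2025; Bordais & Raskin 2026), while a recent preprint shows that an exact robust value problem is undecidable (arXiv:2612.22698).

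Those reductions use transitions between states to carry out a computation. A restart problem has no control state and no observation other than failure. Each action multiplies the failure probabilities by constants, these constants are ordered in the same way on every instance, and they also determine the costs.

We borrow several classical devices. Encoding counters as prime exponents is due to Minsky (1967), and our multiplicative rules resemble those of Conway (1987). Testing equality by a square is standard for probabilistic automata. Theorem 5 uses the usual tree of separating sets (Jockusch & Soare 1972).

## Preliminaries

A cutoff of $M$ or more ends the process, so we identify all such cutoffs and ignore what follows them. The function $c$ is lower semicontinuous on the compact space $\{1,\ldots,M\}^{\mathbb N}$, so an optimal schedule exists.

The optimal cost can be approximated to any precision. The best schedule with a prescribed first cutoff costs at most $2nM$. By Markov's inequality, replacing its cutoff $t_{k+1}$ by $M$ adds at most $2nM^2/k$, so exhaustive search applies. In particular, whenever restarts help, a finite number of restarts helps.

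We fix disjoint recursively enumerable sets $A_0,A_1$ that are *recursively inseparable*: no total computable function equals $0$ on $A_0$ and $1$ on $A_1$ (Kleene 1952).

### Discount games

A *game* has finitely many moves and a *stop vector* $b\in\mathbb Q^n$. Move $j$ has a rational *discount vector* $q_j\in(0,1)^n$ and a *reward vector* $g_j\in\mathbb Q^n$.

A *position* is a vector $y$ with positive coordinates. Playing $j$ at $y$ earns $g_j\cdot y$ and leads to the coordinatewise product $q_j\circ y$. A *play* is a finite or infinite sequence of moves. Its *payoff* is the sum of its earnings, plus $b\cdot y'$ if it stops at position $y'$.

Positions shrink geometrically, so by compactness the best payoff $W(y)$ is attained. The function $W$ is homogeneous, and every suffix of an optimal play is optimal.

A game is *ordered* if its moves can be numbered $1,\ldots,J$ so that $q_j\le q_{j-1}/5$ in every coordinate, where $q_0=(1,\ldots,1)$. To a play $P=\langle j_1,j_2,\ldots\rangle$ we associate the schedule $S_P=\langle 2j_1,2j_2,\ldots\rangle$, followed by the cutoff $2J+3$ if $P$ is finite. The next lemma, proved in Appendix A, turns ordered games into ensembles.

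**Lemma 1.** *From an ordered game one can compute, in polynomial time, a rational $\delta>0$ and $n$ distributions on $\{1,\ldots,2J+3\}$, each of mean $2$, such that for every position $y$ and play $P$,*
$$\sum_i y_i\,\mathbb E[T_{S_P}(x_i)]=2\sum_i y_i-\delta\,\big(\mathrm{payoff}_y(P)-b\cdot y\big).$$
*Every schedule not of the form $S_P$ is strictly worse, on every instance, than one of that form.*

A rational starting position $y$ can be moved to $(1,\ldots,1)$ by replacing $g_j$ with $g_j\circ y$ and $b$ with $b\circ y$. Thus an ordered game with a starting position yields an ensemble whose optimal schedules correspond exactly to the optimal plays. Restarts help if and only if some play beats stopping at once.

## Two Instances

Our basic device is a payoff that detects whether two integers are equal. For a positive integer $K$, put
$$\rho=\frac K{K+1},\qquad \gamma(m)=\frac{m^{-K-1}}K,\qquad f(u)=(K+1)u^K-Ku^{K+1}.$$
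For positive $m$, $R$ and $u$, expansion gives
$$\frac{R^{-K}}{\rho m}-R^{-K-1}=\gamma(m)f(m/R),\tag{1}$$
$$f(u)=1-(1-u)^2\sum_{k=0}^{K-1}(k+1)u^k\le 1-(1-u)^2.\tag{2}$$

**Theorem 2.** *For $n=2$, computing the optimal cost is NP-hard. The same holds for the capped cost $\sum_i\mathbb E[\min\{B,T_S(x_i)\}]$, with $B$ given in unary.*

*Proof.* We reduce from exact cover by 3-sets (Garey & Johnson 1979). Identify the $N$ elements with the first $N$ primes, and let $m$ be their product. Represent each set by the product $r$ of its elements. An exact cover exists if and only if $m$ is a product of these numbers $r$, with repetition allowed.

Let $K$ be twice the largest $r$. For each $r$, create a move with discount $(r^{-K-1},r^{-K})$ that earns the decrease in the first coordinate. The game is ordered, because $(r/r')^K\le e^{-2}$ for $r<r'$. Let $b=(0,1)$ and start at $(1,1/(\rho m))$.

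An infinite play has payoff $1$. By (1), a finite play whose numbers multiply to $R$ has payoff $1+\gamma(m)f(m/R)$. The optimum is therefore $1+\gamma(m)$ if a cover exists. Otherwise, by (2), it is smaller by at least $\gamma(m)/(m+1)^2$. All numbers have polynomially many bits, so Lemma 1 gives the first claim.

Now let $S$ be optimal under cap $B$, and put $U(t)=\sum_i\mathbb P[T_S(x_i)>t]$. If a run of $S$ starts at time $t$, then $\sum_{u=t}^{B-1}U(u)\le 2U(t)$, since that run could be allowed to finish. Hence $U(t+3)\le U(t)/2$ if $t+4\le B$.

Runs last at most $M$ steps, so $U(B)\le 2^{1-\lfloor B/(M+2)\rfloor}$. Follow $S$, but let the first run starting at or after $B$ finish. This shows that the capped and uncapped optima differ by at most $(M+2)U(B)$. A polynomial $B$ makes this less than half the gap between the two cases. ∎

## Three Instances

In the preceding game, optimal play factors a number stored in the ratio of two coordinates. We now use a third coordinate to write a new number while the old one is being factored. The coordinates then exchange roles, and the process repeats.

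### The rotation game

Index the coordinates by $0,1,2$ modulo $3$. A *rule* $r\to s$ has a *class* $a\in\{0,1,2\}$, an integer input $r\ge16$ and an integer output $s\ge16$. It is marked as either an *instruction rule* or a *copy rule*. We consider finite sets of rules in which every class occurs, the inputs are distinct, and the outputs increase strictly with the inputs.

A *class-$a$ factorization* of $m$ is a sequence of class-$a$ rules whose inputs multiply to $m$. Its *output* is the product of their outputs.

Put $\tilde s=\rho^3s$ for an instruction rule and $\tilde s=s$ for a copy rule. A rule of class $a$ becomes a move that multiplies
$$y_a\text{ by }r^{-K-1},\qquad y_{a+1}\text{ by }r^{-K},\qquad y_{a+2}\text{ by }r^{-K-1}/\tilde s,$$
and earns the decrease in $y_a$. The stop vector is zero.

Choose $D$ so that $r\le(s/2)^D$ for every rule. Then choose $K\ge4$ so large that the game is ordered and
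$$16^{K/D-2}\ge 8K.\tag{3}$$
This is possible because the inputs are distinct and every discount lies between $r^{-K}/(rs)$ and $r^{-K}$. Since $K\ge4$, we have $\tilde s\ge s/2$.

Write $|y|=\max_i y_i$ and $\epsilon=3\cdot16^{-K}$. No play from $y$ earns more than $\sum_i y_i$, so all moves after the first earn at most $\epsilon|y|$ in total. Repeating a class-$a$ move forever earns $y_a$. Therefore
$$|y|\le W(y)\le(1+\epsilon)|y|,\tag{4}$$
and an optimal play begins with a move whose class $a$ satisfies $y_a\ge(1-\epsilon)|y|$.

We store an integer $m\ge16$ in the position $E_a(m)$ defined by
$$y_a=1,\qquad y_{a+1}=\frac1{\rho m},\qquad y_{a+2}=\rho.$$
Put $\psi_a(m)=W(E_a(m))-1\ge0$ and $\lambda(m)=m^{-K-1}/\rho=(K+1)\gamma(m)$.

Suppose that from $E_a(m)$ we play a class-$a$ factorization of $m$ with output $m'$ and exactly one instruction rule. Coordinates $a$, $a+1$ and $a+2$ become $\rho\lambda(m)$, $\lambda(m)$ and $\lambda(m)/(\rho m')$. Thus the factorization
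$$\text{earns }\ 1+\gamma(m)-\lambda(m)\quad\text{and leads to}\quad\lambda(m)E_{a+1}(m').\tag{5}$$

The key fact is that no other way to begin is as good. A product that narrowly misses $m$ loses very little, but it loses more than all later play can recover.

For later use we state this for the *score* of a play, defined as its payoff plus a bonus of $|y'|$ if it stops at $y'$. Scores are still at most $W$, since continuing forever can earn the bonus. The proof is in Appendix A.

**Lemma 2.** *Let $m\ge16$ be an integer. Then $\psi_a(m)\le2\gamma(m)$. Consider a play from $E_a(m)$ that does not begin with a class-$a$ factorization of $m$. If its longest prefix of class-$a$ moves is infinite, its score is $1$. Otherwise its score is at most*
$$1+\Big(1-\frac1{2R^2}\Big)\gamma(m),$$
*where $R$ is the product of the inputs in that prefix.*

### Encoding programs

A *counter program* has finitely many states, a vector $v\in\mathbb N^h$ of counters, and finitely many instructions $(\sigma,\alpha,\beta,\sigma')$ with $\alpha,\beta\in\mathbb N^h$. Each counter may *feed* one counter of smaller index.

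An instruction applies in state $\sigma$ if $v\ge\alpha$. It subtracts $\alpha$, then simultaneously adds each feeding counter's value to the counter it feeds, then adds $\beta$ and enters $\sigma'$. Programs are nondeterministic and have no zero tests. Feeding is needed only for Theorem 4.

Choose distinct primes $\pi_\sigma>16$ for the states. Choose primes $p_1,\ldots,p_h$ larger than all of these, with $p_{i+1}>p_i^6$, and write $p^v=\prod_i p_i^{v_i}$. Choose a prime $z$ larger than $p_h^6$ and than every $\pi_\sigma p^{6\alpha}$ and $\pi_{\sigma'}p^{6\beta}$ arising from an instruction. Number the pairs (instruction, class) by $l=1,\ldots,L$.

The *code* of configuration $(\sigma,v)$ is $\pi_\sigma p^{6v}z^{6L}$. With $k=a+1\in\{1,2,3\}$, the rules of class $a$ are:

1. the copy rule $p_i^k\to(p_ip_{i'})^k$ if counter $i$ feeds $i'$, and $p_i^k\to p_i^k$ if it feeds nothing;
2. the copy rule $z^k\to z^k$;
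3. for each instruction, the instruction rule $\pi_\sigma p^{6\alpha}z^{6l}\to\pi_{\sigma'}p^{6\beta}z^{6l}$, where $l$ is the number of the pair.

List the first kind of rule by $(i,k)$, then the second by $k$, then the third by $l$. Both inputs and outputs increase strictly along this list, as required.

A code contains exactly one state prime, so each of its factorizations contains exactly one instruction rule. That instruction must be applicable. The remaining exponents are multiples of $6$, and the copy rules of any class use them up in exactly one way, apart from order. Hence the outputs of the factorizations are exactly the codes of the successor configurations.

Combining this with (5) and Lemma 2 yields the following lemma.

**Lemma 3.** *Let $m$ be a code. If $m$ has no class-$a$ factorization, then $\psi_a(m)<\gamma(m)$. Otherwise*
$$\psi_a(m)=\gamma(m)+\lambda(m)\max_{m'}\psi_{a+1}(m'),$$
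*where $m'$ ranges over the outputs of these factorizations. In this case every optimal play from $E_a(m)$ begins with a factorization whose output attains the maximum.*

### Optimal schedules compute

**Theorem 3.**

1. *There are three fixed distributions and a cutoff $t^*$ for which the following problem is undecidable: given positive integers $n_0,n_1,n_2$, does an optimal schedule for the ensemble with $n_i$ copies of distribution $i$ ever use $t^*$?*
2. *No algorithm, given an ensemble of three instances, outputs the first cutoff of an optimal schedule.*

*Proof.* Take a deterministic counter machine with increments, no-ops, and tests of the form "if $v_i>0$, decrement it and go to $\sigma'$; otherwise go to $\sigma''$". Such machines are universal (Minsky 1967). Let its halting states be $h_0$ and $h_1$. Insert no-ops so that the first step is a no-op, no test leads directly to a halting state, and any halting time is a multiple of $3$.

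Convert the machine to a counter program without feeding. Each test becomes two instructions: a decrement leading to $\sigma'$, and an unconditional jump to $\sigma''$. Give $h_0$ and $h_1$ no-op loops, but keep only the class-$0$ rule for the loop at $h_0$ and only the class-$1$ rule for the loop at $h_1$. Deleting these rules does not affect Lemma 3.

Let $m_0,m_1,\ldots$ be the codes of the true computation. A non-halting code has a factorization in every class. It has a successor other than the true one only at a test of a positive counter. The code $\hat m$ produced by the wrong jump satisfies
$$\hat m/m_{t+1}=p_i^6\pi_{\sigma''}/\pi_{\sigma'}\ge2.$$
Since $m_{t+1}$ is non-halting, Lemmas 2 and 3 give, for every class $a$,
$$\psi_a(\hat m)\le2\gamma(\hat m)<\gamma(m_{t+1})\le\psi_a(m_{t+1}).$$
So every optimal play follows the true computation until it halts, and for non-halting $m_t$,
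$$\psi_a(m_t)=\gamma(m_t)+\lambda(m_t)\,\psi_{a+1}(m_{t+1}).\tag{6}$$

For part 1, fix a machine that takes its input in a counter, halts only in $h_0$, and has an undecidable halting problem. Apply Lemma 1 to its rotation game, and take $(n_0,n_1,n_2)$ proportional to $E_0(m_0)$. Let $t^*$ be the cutoff of the rule for the loop at $h_0$. If the machine halts, every optimal schedule uses $t^*$. Otherwise none does.

For part 2, given $e$, build a machine that halts in $h_0$ if $e\in A_0$ and in $h_1$ if $e\in A_1$. If it halts at time $T$, then $3\mid T$, and (6) shows that $\psi_1(m_1)-\psi_2(m_1)$ is a positive multiple of $\psi_0(m_T)-\psi_1(m_T)$. By Lemma 3,
$$\psi_1(m_1)>\psi_2(m_1)\ \text{ if }e\in A_0,\qquad \psi_1(m_1)<\psi_2(m_1)\ \text{ if }e\in A_1.\tag{7}$$

We make the first move depend on this comparison. Write $\gamma=\gamma(m_0)$ and $\lambda=\lambda(m_0)$. Start at $(1,1,1)$, and add two *opening moves*.

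- Move $O_0$ has discount vector $\eta E_0(m_0)$. Each coordinate of its reward vector is $0.4-\eta(1+\gamma-\lambda)/3$.
- Move $O_1$ has discount vector $\eta\lambda E_2(m_1)$. Each coordinate of its reward vector is $0.4$.

For small rational $\eta>0$ the game is still ordered, with $O_0$ and $O_1$ last, because $\lambda\le1/(5\rho m_0)$. All opening reward coordinates lie in $(0,0.4]$, and the moves after the first in any play still earn at most $\epsilon|y|$.

Call $y$ *lopsided* if $\min_i y_i\le|y|/4$. Both opening moves lead from the start to lopsided positions. At a lopsided position, a play beginning with an opening move earns at most $(0.9+\epsilon)|y|<|y|$. An optimal play therefore uses a rule whose class $a$ has $y_a\ge(1-\epsilon)|y|$.

Afterwards the ratio of coordinate $a+2$ to coordinate $a$ is at most $2/\tilde s\le1/4$, so the position is again lopsided. Thus optimal plays from lopsided positions never use opening moves, and $W$ is unchanged there.

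From $(1,1,1)$, the best payoffs of plays beginning with $O_0$ and $O_1$ are consequently
$$1.2+\eta\lambda\big(1+\psi_1(m_1)\big)\qquad\text{and}\qquad1.2+\eta\lambda\big(1+\psi_2(m_1)\big).$$
Every other play earns at most $1+\epsilon$. By (7) and Lemma 1, an algorithm for the first cutoff would separate $A_0$ from $A_1$. ∎

## Four Instances

Theorem 3 compares two infinite computations. To decide whether restarts help, one compares against a single rational number, so we must cancel the gain $\gamma(m)$ made at each step. We add a fourth coordinate that charges for each gain one step in advance.

This removes the preference for small codes that enforced zero tests. The next lemma, proved in Appendix A, shows that feeding can take their place.

**Lemma 4.** *It is undecidable whether a counter program, started in its initial state with all counters zero, can reach its final state with all counters zero.*

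**Theorem 4.** *It is undecidable whether restarts help on an ensemble of four instances.*

*Proof.* Take a program as in Lemma 4, with distinct initial and final states, and add a no-op loop at the final state. Give the final state the smallest state prime and the initial state the next smallest. Let $m_0$ be the initial code. The only code smaller than $m_0$ is then the code $m_{\rm f}$ of the target configuration.

Extend the rotation game by a coordinate $y_*$. A copy rule multiplies $y_*$ by $s^{-K-1}$. An instruction rule multiplies it by $s^{-K-1}/\rho$, and also pays a *fee* of $1/K$ times the new value of $y_*$. Outputs increase strictly with inputs, so the game is ordered for large $K$.

Extend $E_a(m)$ by setting $y_*=m^{-K-1}=K\gamma(m)$, and start at $E_0(m_0)$. Let stopping at $y$ earn
$$b\cdot y=\big(1-\gamma(m_0)\big)y_0+2y_*/K.$$
Put $V(m)=1+\gamma(m)$. Then
$$b\cdot E_a(m)\le V(m)+\gamma(m)-\gamma(m_0),\tag{8}$$
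with equality if $a=0$. In particular, stopping at once earns $V(m_0)$.

A factorization of a code $m$ with output $m'$ still leads from $E_a(m)$ to $\lambda(m)E_{a+1}(m')$. Its fee is at least $\lambda(m)\gamma(m')$, with equality if the instruction rule comes last. By (5), its net earnings are at most
$$V(m)-\lambda(m)V(m'),\tag{9}$$
with equality in that case. These amounts telescope. A sequence of factorizations leading from the start to $\Lambda E_a(m)$ earns at most $V(m_0)-\Lambda V(m)$, and this can be attained.

Suppose the target is reachable. Using the final loop, reach it in a number of steps divisible by $3$, with equality in (9) at each step, and stop. By (8), the payoff is $V(m_0)+\Lambda(\gamma(m_{\rm f})-\gamma(m_0))>V(m_0)$.

Suppose the target is not reachable, and take any play. Remove factorizations of the current code, in the current class, from its front for as long as possible. If this never ends, (9) bounds the payoff by $V(m_0)$.

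Otherwise we arrive at $\Lambda E_a(m)$ with $m\ge m_0$, and the remaining play $P$ does not begin with a class-$a$ factorization of $m$. It suffices to show that $P$ has payoff at most $V(m)$ from $E_a(m)$. If $P$ is empty, this is (8). If $P$ is infinite, it follows from Lemma 2 after dropping the fees.

Let $P$ be finite and nonempty, with $R$ as in Lemma 2. By (3), each move multiplies $y_*$ by at most $s^{-K}\le r^{-K/D}\le r^{-2}/4$. At the end of $P$ we therefore have $2y_*/K\le\gamma(m)/(2R^2)$. This includes the case $R=1$, since $P$ has at least one move. The rest of the payoff is at most the score of $P$ in the three-coordinate game. By Lemma 2 the total is at most $V(m)$.

So some play beats stopping at once if and only if the target is reachable. Lemma 1 completes the proof. ∎

A capped problem can be solved by finite search, as can a problem with a bounded number of restarts. This gives the following corollary.

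**Corollary 1.** *For three instances, no algorithm can choose a cap $B$ such that every optimal solution of the capped problem begins with a cutoff that is optimal without the cap. For four instances on which restarts help, no total computable function of the input bounds the number of restarts needed to obtain an improvement.*

## An Ensemble with No Computable Optimum

Theorem 3 leaves open that each ensemble has some computable optimal schedule, which we are merely unable to identify. With more instances this fails too.

**Theorem 5.** *There is an ensemble of thirteen instances for which no algorithm, deterministic or randomized, generates a schedule of optimal expected cost.*

*Proof.* Consider a nondeterministic machine that guesses bits $\omega_1,\omega_2,\ldots$. After its $k$th guess it enumerates $A_0$ and $A_1$ for $k$ steps. It gets stuck if it finds $e\le k$ with $e\in A_i$ and $\omega_e\ne i$. This machine has infinite runs, and the bits of each one separate $A_0$ from $A_1$.

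Minsky's instruction-by-instruction simulation turns it into a machine $\mathcal N$ with two counters, initially zero. The transitions of $\mathcal N$ are increments, decrements, zero tests and no-ops.

We simulate $\mathcal N$ with six integer registers, all initially zero: a control state, the two counters, a scratch register, a round number $k$, and a timer. There are $J$ instructions. Instruction $j$ adds a fixed vector $\Delta_j$ to the register vector $v$, and has *guards* of the form $v_i=d$. Control flow is implemented by guards on, and additions to, the state register.

To *scan* a register, do the following. Repeatedly move one unit from it to the scratch register, and pass a guard that it is zero. Then repeatedly move one unit back, and pass a guard that the scratch register is zero. A scan can be completed exactly when the register's value $w$ is nonnegative. It restores $w$ and takes $2w+2$ instructions.

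A round consists of the following steps.

1. Increment $k$ and scan it. Each unit moved out of $k$ adds $15J$ to the timer.
2. Execute one transition of $\mathcal N$, with zero tests guarded and decrements unguarded.
3. Scan both counters.
4. Execute a *checkpoint* instruction, guarded by the timer being zero.

In addition, instruction $j$ subtracts $j$ from the timer. Instruction $1$ is a waiting instruction, with no guard and no other effect.

Call a play *legal* if it violates no guard. Because of step 3, the completed rounds of a legal play form a run of $\mathcal N$. Conversely, every run can be simulated legally. Indeed, round $k$ needs at most $6k+9\le15k$ instructions, counting the preceding checkpoint. The timer is therefore nonnegative before step 4, and waiting brings it to zero.

In every legal play, the numbers of the instructions executed before checkpoint $k$ sum to $C_k=15J\,k(k+1)/2$.

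The game has a coordinate $0$ and coordinates $(i,+),(i,-)$ for each register $i$. Choose a rational $\zeta>1$ with $\zeta^{|\Delta_{j,i}|}\le2$ for all $i,j$. Move $j$ multiplies $y_0$ by $20^{-j}$ and $y_{i,\pm}$ by $20^{-j}\zeta^{\pm\Delta_{j,i}}$. This game is ordered. Start at $(1,\ldots,1)$ with stop vector zero, so that $y_{i,\pm}=y_0\zeta^{\pm v_i}$ after any play.

For each of its guards $v_i=d$, a move pays
$$\zeta^{-d}y_{i,+}+\zeta^{d}y_{i,-}-2y_0.$$
This is zero if the guard holds. Otherwise it is at least $\theta y_0$, where $\theta=\zeta+\zeta^{-1}-2$. A checkpoint also earns $\theta y_0/2$.

From any position, all checkpoints together earn less than $\theta y_0$. Violating a guard is thus worse than stopping, and optimal plays are legal. In a legal play, checkpoint $k$ earns $\theta\,20^{-C_k}/2$, whichever run is being simulated. The optimal plays are therefore exactly the legal plays that complete infinitely many rounds.

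By Lemma 1, bits separating $A_0$ from $A_1$ can be computed from any optimal schedule. A randomized generator of optimal expected cost outputs an optimal schedule with probability one. Given $e$, we could search its finite coin sequences until the output revealed $\omega_e$. That sequence has positive probability, so the answer is correct whenever $e\in A_0\cup A_1$. This contradicts inseparability. ∎

## Conclusions

The formula of Luby *et al.* has no effective counterpart for ensembles. Three instances suffice to make optimal restarting uncomputable, and four make it undecidable whether to restart. These results concern exact optimality: the cost differences in our constructions are tiny, and approximation remains possible. They show that some relaxation, such as the cap and the approximation guarantees of Streeter *et al.*, is unavoidable even with unlimited computation.

We have not determined whether an optimal first cutoff is computable for two instances, or whether one can decide if restarts help for two or three.

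## Appendix A: Proofs

**Lemma 1.** *From an ordered game one can compute, in polynomial time, a rational $\delta>0$ and $n$ distributions on $\{1,\ldots,2J+3\}$, each of mean $2$, such that for every position $y$ and play $P$,*
$$\sum_i y_i\,\mathbb E[T_{S_P}(x_i)]=2\sum_i y_i-\delta\,\big(\mathrm{payoff}_y(P)-b\cdot y\big).$$
*Every schedule not of the form $S_P$ is strictly worse, on every instance, than one of that form.*

*Proof.* Replace $g_j$ by $g_j-b\circ(\mathbf 1-q_j)$ and $b$ by zero. By telescoping, this subtracts $b\cdot y$ from every payoff, so we may assume $b=0$.

Let $\kappa$ be the smallest coordinate of $q_J$. Let $\Gamma\ge1$ bound the absolute values of the reward coordinates, and put $\delta=\kappa/(20\Gamma)$. Fix an instance, drop its index, and set $g_0=0$.

Define $Q(t)=\mathbb P[T>t]$ by $Q(0)=1$ and
$$Q(2j)=q_j,\qquad Q(2j-1)=q_{j-1}-2q_j+\delta(g_{j-1}-g_j)\qquad(1\le j\le J),$$
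$$Q(2J+1)=\tfrac34q_J+\delta g_J,\qquad Q(2J+2)=\tfrac14q_J,\qquad Q(2J+3)=0.$$
Without the terms in $\delta$, consecutive values decrease by at least $\kappa/4$. Those terms have size at most $\kappa/10$, so $Q$ defines a distribution.

Put $G(t)=\sum_{u\ge t}Q(u)-2Q(t)$. Then $G(2J)=\delta g_J$ and $G(2j-2)-G(2j)=\delta(g_{j-1}-g_j)$. Hence $G(2j)=\delta g_j$ for $0\le j\le J$. The case $j=0$ says that $\mathbb E[T]=2$. Also $G(2J+3)=0$.

Call the remaining cutoffs *bad*. Their values are
$$G(2j-1)=4q_j-q_{j-1}+\delta(2g_j-g_{j-1}),$$
$$G(2J+1)=-\tfrac12q_J-\delta g_J,\qquad G(2J+2)=-\tfrac14q_J,$$
each of which is at most $-\kappa/4$.

A run with cutoff $t$ has expected length $\sum_{u<t}Q(u)=2(1-Q(t))-G(t)$. Let $Y_k=\prod_{l<k}Q(t_l)$ be the probability that run $k$ takes place. Since $Y_k\to0$,
$$\mathbb E[T_S]=2-\sum_kY_k\,G(t_k).$$
For $S=S_P$ this gives the stated identity.

If $t_k$ is the first bad cutoff of $S$, then $Y_k>0$, and the terms of the sum from $k$ onward total at most $Y_k(-\kappa/4+\tfrac54\delta\Gamma)<0$. Replacing $t_k$ by $2J+3$ is therefore a strict improvement on every instance. ∎

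**Lemma 2.** *Let $m\ge16$ be an integer. Then $\psi_a(m)\le2\gamma(m)$. Consider a play from $E_a(m)$ that does not begin with a class-$a$ factorization of $m$. If its longest prefix of class-$a$ moves is infinite, its score is $1$. Otherwise its score is at most $1+(1-1/(2R^2))\gamma(m)$, where $R$ is the product of the inputs in that prefix.*

*Proof.* For $K\ge4$ we have
$$\rho<1-\epsilon,\qquad 16K\epsilon\le1,\qquad (K+1)\rho^{-K}(1-\epsilon)^{-K-1}\le4K.$$

We first consider any play from any position with $y_a=1$, $y_{a+1}\le1$ and $y_{a+2}<1-\epsilon$. Write $y_{a+1}=1/(\rho m)$, where for now $m$ need not be an integer, and put $\gamma=\gamma(m)$.

An infinite class-$a$ prefix earns $1$. A finite one, with input product $R$, earns $1-y'_a$ and leads to a position $y'$ with
$$y'_a=K\gamma u^{K+1},\qquad y'_{a+1}=(K+1)\gamma u^K,\qquad y'_{a+2}<(1-\epsilon)R^{-1/D}y'_a,\tag{10}$$
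where $u=m/R$. The last inequality uses $\tilde s\ge r^{1/D}$.

Take the longest such prefix, and let $\xi=y'_a/y'_{a+1}=\rho u$. If $\xi<1/(1-\epsilon)$, then (10) gives $|y'|\le4K\gamma$. We distinguish three cases.

*Case 1: $\xi\ge1/(1-\epsilon)$.* Both other coordinates are at most $(1-\epsilon)y'_a$. The rest of the play is empty or begins with a move of another class. Either way it scores at most $y'_a$, so the whole score is at most $1$.

*Case 2: $1-\epsilon\le\xi<1/(1-\epsilon)$.* Here $y'_a\ge(1-\epsilon)|y'|$. By (4), the score is at most
$$1-y'_a+W(y')\le1+2\epsilon|y'|\le1+\gamma/2.$$

*Case 3: $\xi<1-\epsilon$.* Here $|y'|=y'_{a+1}$, and $y'_{a+1}-y'_a=\gamma f(u)$. The score is at most
$$1+\gamma f(u)+\big(W(y')-|y'|\big).\tag{11}$$
By (2) and (4), this is at most $1+\gamma+4K\epsilon\gamma\le1+2\gamma$.

In all cases the score is at most $1+2\gamma$, which proves the first claim. Moreover $2\gamma\le y_{a+1}^{K+1}$. By homogeneity, for every class $a$,
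$$W(y)-|y|\le y_a\Big(\frac{y_{a+1}}{y_a}\Big)^{K+1}\quad\text{whenever }y_{a+1}\le y_a\text{ and }y_{a+2}<(1-\epsilon)y_a.\tag{12}$$

Now start at $E_a(m)$ with $m\ge16$ an integer, and take a play as in the statement. Then $R\ne m$. Cases 1 and 2 already give the claimed bound.

In Case 3 we have $R>\rho m>1$, so the prefix is nonempty and $R\ge16$. The position $y'$ satisfies the hypotheses of (12) for class $a+1$. By (10) and (3),
$$W(y')-|y'|\le4K\gamma R^{-K/D}\le\frac{\gamma}{2R^2}.$$
Since $m$ and $R$ are distinct integers, $|1-u|\ge1/R$, and (2) gives $f(u)\le1-R^{-2}$. Substituting both bounds into (11) completes the proof. ∎

**Lemma 4.** *It is undecidable whether a counter program, started in its initial state with all counters zero, can reach its final state with all counters zero.*

*Proof.* Solvability of a polynomial equation with integer coefficients over $\mathbb N$ is undecidable (Matiyasevich 1993). Move negative terms to the other side, and introduce a variable for each subexpression. Replace each product $Z=XY$ by $U=X+Y$ and $U^2=X^2+Y^2+2Z$. In the resulting system, each side of each equation is a nonnegative integer combination of $1$, variables, and squares of variables.

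For each variable $X$ the program has counters $u_X,v_X,w_X$, where $u_X$ feeds $w_X$. It treats the variables one after another as follows.

1. Loop on an instruction that increments $u_X$ and $v_X$.
2. Take one no-op step.
3. Loop on an instruction that decrements $u_X$, and then move on.

No other instruction changes $u_X$, so in a successful run the two loops have the same number $k$ of iterations. The amounts fed to $w_X$ in the three stages are $k(k-1)/2$, $k$ and $k(k-1)/2$. Thus the block leaves $v_X=k$ and $w_X=k^2$, and every $k\in\mathbb N$ is possible.

The program also has a counter for each side of each equation. It drains each $v_X$ and $w_X$ by a loop that adds the appropriate coefficients to these counters, and then it adds the constant terms. Finally, for each equation, it loops on an instruction that decrements both sides together, after which it enters the final state.

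All counters can end at zero if and only if the system has a solution. ∎
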